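# The best fixed contexts for classifying convex neural manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-gated readout divides input space into $M$ regions and gives each its own linear classifier. On random points, this multiplies the capacity by $M$. We determine what the best division achieves on extended neural manifolds. We consider independent, randomly embedded convex manifolds with random labels at zero margin. We optimize over all gates that are independent of the data and depend only on the direction of the input. For large $M$, the optimal inverse capacity is $(1/\alpha_{\rm lin}-2\ln M)_+$, where $\alpha_{\rm lin}$ is the linear capacity. The error is $O(\sqrt{\ln M\,\ln\ln M})$, uniformly in the shape and dimension of the manifolds, and prototype gating attains the same law. For acute manifolds, including those whose radius does not exceed the norm of their center, we obtain the whole capacity curve up to a polylogarithmic factor in $M$. At bounded radius, doubling a small linear capacity requires exponentially many fixed contexts, but only a bounded number of prototypes fitted to the manifolds.

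## I. Introduction

The responses of a neural population to all presentations of one object form a neural manifold. Manifold capacity measures how many such manifolds per neuron a readout can classify. For linear readouts, it is an explicit function of manifold geometry [1]. This theory has been applied to deep networks [2] and extended to correlated manifolds [3] and continuous targets [4].

Mignacco, Chou and Chung [5] introduced a nonlinear version inspired by gated linear networks [6]. A gate assigns each input to a context, and each context has its own linear decision neuron. They used the replica method to compute the capacity of a prescribed gate that depends on finitely many fixed projections. For random points and $M$ equally likely contexts, the capacity is $2M$.

### A. Motivation

Reference [5] leaves open how the choice of gating function affects capacity, and what changes when contexts are optimized. Both questions matter for interpreting the measure. A low capacity could reflect a tangled representation or a poor gate. A high one could reflect informative contexts or simply additional decision neurons. To distinguish these cases, one needs the largest capacity that contexts can deliver without knowledge of the data.

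For points, it suffices to balance the contexts. An extended manifold is harder to handle, because it can intersect many contexts and constrain all of their decision neurons. Finding the best gate becomes an isoperimetric problem over partitions of a high-dimensional space.

### B. Main contributions

We solve this problem to leading order for independent convex manifolds and scale-invariant gates. The gate may otherwise be any measurable function of all input coordinates.

First, we show that fixed contexts subtract about $2\ln M$ from the inverse capacity, until little is left to subtract (Theorem 1). To this order, geometry enters only through the linear capacity, and prototype gating is optimal. Second, for acute manifolds we obtain a formula that remains informative beyond that point (Theorem 2). Third, at bounded radius we prove an exponential separation between fixed and fitted contexts (Proposition 3).

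The proofs do not use replicas. They build on conic integral geometry [7–9], on Neeman's multi-point version [11] of Borell's inequality [10], and on Gordon's comparison theorem [12,13]. The advantage of prototypes over hyperplanes has a known counterpart for pairs of points in locality-sensitive hashing [19].

## II. Theoretical framework

### A. The model

Let $\mathcal S\subset\mathbb R^D$ be a nonempty compact convex shape, with radius $R=\max_{s\in\mathcal S}|s|$. Put $n=D+1$. The manifolds are

$$\mathcal M^\mu=\{U^\mu(1,s):s\in\mathcal S\},\qquad \mu=1,\dots,P,$$

where the $U^\mu$ are independent $N\times n$ standard Gaussian matrices. The first column of $U^\mu$ is the center. The labels $y^\mu=\pm1$ are uniform and independent. This is the uncorrelated model of Refs. [1,5].

A *gate* is a Borel partition $A_1,\dots,A_M$ of $\mathbb R^N$ whose parts are invariant under multiplication by positive scalars. It is chosen independently of the manifolds and labels. Half-space gating without biases, prototype gating, and routing by the largest output of a bias-free ReLU network are examples.

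The data are *separable* if there are vectors $w_1,\dots,w_M$ such that

$$y^\mu\,w_c\cdot x>0\qquad\text{for all }\mu,\ c\text{ and }x\in\mathcal M^\mu\cap A_c .$$

The shape enters through the cone

$$\mathcal C=\{t(1,s):t\ge0,\ s\in\mathcal S\}\subset\mathbb R^n .$$

We call the shape *acute* if any two vectors of $\mathcal C$ have nonnegative inner product. This holds whenever $R\le1$.

### B. Optimal manifold capacity

We take $N\to\infty$ with $P=\lfloor\alpha N\rfloor$, keeping $\mathcal S$ and $M$ fixed. The *optimal capacity* $\alpha^*(M)$ is the supremum of the $\alpha$ for which some sequence of gates makes the data separable with probability tending to one. We write $\alpha_{\rm p}(M)\le\alpha^*(M)$ for the capacity of prototype gating, $x\mapsto\arg\max_c r_c\cdot x$, with fixed orthonormal $r_1,\dots,r_M$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C$. Define

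$$Z=|\Pi_{\mathcal C}\,\xi|,\qquad \delta=\mathbb E Z^2,\qquad F(\tau)=\mathbb E\,(Z^2-\tau)_+ .$$

The number $\delta=\delta(\mathcal C)$ is the statistical dimension of $\mathcal C$. The linear theory gives $\alpha_{\rm lin}=\alpha^*(1)=1/\delta$ [1,7].

**Theorem 1.** *There are absolute constants $c$ and $M_0$ such that, for every compact convex shape in any dimension and every $M\ge M_0$,*

$$\left|\frac1{\alpha^*(M)}-\Big(\frac1{\alpha_{\rm lin}}-2\ln M\Big)_+\right|\le c\sqrt{\ln M\,\ln\ln M}. \tag{1}$$

*The same estimate holds for $\alpha_{\rm p}(M)$.*

The next result shows that, for acute shapes, optimal contexts place a threshold inside the average that defines the linear capacity.

**Theorem 2.** *For every compact convex shape and every $M\ge M_0$,*

$$\frac1{\alpha^*(M)}\le\frac1{\alpha_{\rm p}(M)}\le F(2\ln M-7\ln\ln M). \tag{2}$$

*If the shape is acute, then for every $M\ge1$,*

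$$\frac1{\alpha^*(M)}\ge F(2\ln M)\ge\frac1{\alpha_{\rm lin}}-2\ln M. \tag{3}$$

For acute shapes and large $M$, prototype gating with $\lceil M(\ln M)^4\rceil$ contexts therefore matches or exceeds every gate with $M$ contexts.

The term $2\ln M$ has a geometric origin. Some context has Gaussian measure at least $1/M$. We show that the most favorable such context behaves like a half-space at distance $u\simeq\sqrt{2\ln M}$ from the origin. Now project a manifold, with its points normalized, onto the normal of this half-space and onto a candidate decision vector. When $\delta$ is large, the image is approximately a disc of radius $\sqrt\delta$. The part inside the context extends only $\sqrt{\delta-u^2}$ along the decision vector, and the square of this extent is the inverse capacity. Appendices A–D give the proofs.

## III. Examples and consequences

### A. Spherical manifolds

Let $\mathcal S$ be a ball of fixed radius $R=\tan\theta$. Then

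$$Z=\max_{0\le\varphi\le\theta}(\zeta\cos\varphi+\chi_D\sin\varphi)_+,$$

where $\zeta$ is standard normal and $\chi_D$ is an independent chi variable. Let $D\to\infty$ with $(\ln M)/D\to\kappa>0$. Theorem 1 gives

$$\frac1{D\,\alpha^*(M)}\longrightarrow\Big(\frac{R^2}{1+R^2}-2\kappa\Big)_+ .$$

The capacity thus stays of order $1/D$ for all $\kappa<\kappa_c=R^2/(2+2R^2)$, although the number of contexts is exponential in $D$.

For $R\le1$ and $\kappa>\kappa_c$, Theorem 2 and the large deviations of $(\zeta,\chi_D)/\sqrt D$ give

$$\frac{\ln\alpha^*(M)}{D}\longrightarrow\min_{x>0}\left\{\frac{\big(\sqrt{2\kappa(1+R^2)}-Rx\big)^2}{2}+\frac{x^2-1}{2}-\ln x\right\}>0 .$$

At $\kappa_c$, the capacity passes from vanishing to exponentially large.

Equation (3) also applies to small $M$. For any acute shape with $\alpha_{\rm lin}=0.025$, no gate with 32 contexts raises the capacity by more than 21%.

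### B. Half-space gating

With $K$ fixed orthogonal context hyperplanes, so that $M=2^K$, the inverse capacity is at least $\delta-K/2$ (Appendix B). This is a saving of at most $1/2$ per bit of context. Below the transition, the optimal saving is asymptotically $2\ln2\approx1.39$ per bit. Half-space gating uses few context vectors, but it needs at least $M^{4\ln2-o(1)}$ decision neurons to match $M$ prototypes in this regime.

### C. Contexts fitted to the manifolds

The limits above depend on the gate being independent of the data.

**Proposition 3.** *For any compact convex shape and $M\ge2$, suppose that*

$$\alpha<\frac{M}{(1+R^2)\big[(2\sqrt\delta+\sqrt{2\ln M})^2+2\big]} .$$

*With probability tending to one, there are $M$ prototypes of equal norm for which the data are separable. They can be chosen from the manifolds without using the labels.*

The proof, in Appendix E, uses one-versus-rest classification, as in the sparse-label analysis of Ref. [1].

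Fix $R$ and let $\delta$ be large. By Theorem 1, doubling the linear capacity takes $\exp[(1/4+o(1))\delta]$ fixed contexts. By Proposition 3, $\lceil9(1+R^2)\rceil$ fitted prototypes suffice.

## IV. Discussion

Equations (1) and (3) provide a null model for context-dependent capacity. For independent convex manifolds, they bound the gain of every fixed, scale-invariant gate using only the linear capacity and the number of contexts. A larger gain signals a departure from this model, such as correlations between manifolds, nonconvex shapes, or contexts that carry information about the data.

We have proved Eq. (3) only for acute shapes. For other convex shapes, Eqs. (1) and (2) locate the transition but do not determine the growth rate beyond it. Gates that use the norm of the input, positive margins, and the correlated ensembles of Refs. [3,5] also remain open.

## Appendix A: Tools

Write $\ell=\ln M$. Let $\gamma$ be the standard Gaussian measure, $\phi$ the standard normal density and $Q$ its upper tail. Let $T$ be the set of unit vectors of $\mathcal C$, so that $Z=\max_{s\in T}(\xi\cdot s)_+$. Let $e_0$ be the first coordinate vector of $\mathbb R^n$. The vectors $\xi,\eta,g$ are independent and standard Gaussian. A supremum of nonnegative numbers over an empty set is zero. "With high probability" refers to $N\to\infty$.

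**Concentration.** The supremum of a continuous centered Gaussian process on a compact set, with variances at most one, has variance at most one. It deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$. In particular, $\mathbb E(Z-\sqrt\delta)^2\le2$.

**Conic integral geometry** [7–9]. The intrinsic volumes $v_0,\dots,v_n$ of a closed convex cone $\mathcal C\subset\mathbb R^n$ are the probabilities of an integer random variable $V_{\mathcal C}$. We use the following facts.

- For a $k$-dimensional subspace $L_k$, $V=k$. For a cone that is not a subspace, $V$ is odd with probability $1/2$.
- For a polyhedral cone, $v_k$ is the sum over $k$-dimensional faces of the internal angle times the external angle. These angles are the Gaussian measures of the face in its span and of its normal cone in the orthogonal complement.
- $|\Pi_{\mathcal C}\xi|^2$ has the law of $\chi^2_{V_{\mathcal C}}$. Hence $F=\sum_kv_kF_k$, where $F_k(\tau)=\mathbb E(\chi_k^2-\tau)_+$.
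- For a closed convex cone $\mathcal D$ and a uniform rotation $O$, the averaged law of $V_{\mathcal C\cap O\mathcal D}$ is that of $(V_{\mathcal C}+V_{\mathcal D}-n)_+$, with independent summands.

Consequently, a random closed convex cone $\mathcal D$ with rotation-invariant law satisfies

$$\mathbb E\,\delta(\mathcal C\cap\mathcal D)=\sum_kv_k\,\mathbb E\,\delta(L_k\cap\mathcal D). \tag{A1}$$

If $\mathcal D$ contains no line, then also

$$\mathbb P(\mathcal C\cap\mathcal D\ne\{0\})=\sum_kv_k\,\mathbb P(L_k\cap\mathcal D\ne\{0\}). \tag{A2}$$

**Gordon's inequality** [12,13]. Let vectors $x_i,z_j$ and numbers $\psi_{ij}$ depend continuously on indices in compact sets. For a standard Gaussian matrix $G$,

$$\mathbb P\Big(\min_i\max_j\,[x_i^\top Gz_j+\psi_{ij}]<t\Big)\le2\,\mathbb P\Big(\min_i\max_j\,[\,|z_j|\,g\cdot x_i+|x_i|\,\xi\cdot z_j+\psi_{ij}]\le t\Big). \tag{A3}$$

We will use the following standard consequence.

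**Feasibility criterion.** *Fix $\varepsilon>0$. Let $\mathcal K\subset\mathbb R^m$ be closed and convex, with $\mathbb E\,{\rm dist}^2(\xi,\mathcal K)\le(1-\varepsilon)N$. If $G$ is $N\times m$, then with high probability $G^\top w\in\mathcal K$ for some $|w|\le1$.*

To see this, intersect $\mathcal K$ with a large ball, slightly decreasing $\varepsilon$. By separation, failure means that

$$\min_{|\lambda|=1}\max_{|w|\le1}\big[w\cdot G\lambda-\min_{h\in\mathcal K}h\cdot\lambda\big]<0 .$$

The comparison problem in (A3) has value at least $|g|-{\rm dist}(\xi,\mathcal K)$, with $g\in\mathbb R^N$. This is positive with high probability.

## Appendix B: The capacity of an arbitrary context

A gate may depend on every coordinate available to the decision neuron. The next lemma shows that this dependence gives no advantage. Its proof combines an entropy-increment argument, as in Ref. [15], with replacement of one sample at a time, as in Ref. [14].

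**Lemma 4.** *Let $T_0\subset T$ be finite and let $A_N\subset\mathbb R^N$ be Borel. Put $S(U)=\{s\in T_0:Us\in A_N\}$. Suppose that, for all $N$,*

$$\mathbb E\max_{s\in S(U)}(\xi\cdot s)_+^2\ge L>1/\alpha .$$

*Then, with high probability, no unit vector $w$ satisfies $y^\mu w\cdot U^\mu s\ge0$ for all $\mu$ and all $s\in S(U^\mu)$.*

*Proof.* Given subsets $S^\mu\subset T_0$, define the violations

$$d_\mu(w)=\max_{s\in S^\mu}(-y^\mu w\cdot U^\mu s)_+ .$$

The true model has $S^\mu=S(U^\mu)$. For a subspace $E\subset\mathbb R^N$, define a *reduced model* by drawing $S^\mu$ afresh from the conditional law of $S(U^\mu)$ given $\Pi_EU^\mu$. The law of $S^\mu$ is unchanged, but $\Pi_{E^\perp}U^\mu$ is now independent of $(S^\mu,\Pi_EU^\mu)$. In both models, $\|[U^1\cdots U^P]\|^2\le C_1N$ with high probability, for a constant $C_1$.

*Step 1: the reduced model.* We claim that there is $\varepsilon_0>0$, depending only on $T_0$, $L$ and $\alpha$, with the following property. If $\dim E$ stays bounded, then with high probability

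$$\sum_\mu\min\{1,d_\mu(w)\}\ge\varepsilon_0N\quad\text{for all unit }w. \tag{B1}$$

Write $w=a+w_\perp$, with $a\in E$ and $\sigma=|w_\perp|$. For one sample, put

$$h=-yU^\top a+\sigma\xi,\qquad d=\max_{s\in S}(h\cdot s)_+,\qquad m(a)=\mathbb Ed^2 .$$

The vector $h$ is standard Gaussian. Since $d^2$ is convex in $h$, averaging over $y$ gives $m(a)\ge\sigma^2L$.

We also need a bound for small $\sigma$. The hypothesis implies $\mathbb P(S\neq\emptyset)\ge L/n$. With $b=L/(2n|T_0|)$, the event $\min_{s\in T_0}|h\cdot s|\le b$ has probability at most $L/(2n)$. The pairs $(h,S)$ and $(-h,S)$ have the same law. Hence $m(a)\ge m_0:=b^2L/(4n)$.

Choose $\varepsilon>0$ with $\vartheta:=(1-\varepsilon)\alpha L>1$. Since $d\le|h|$, there is a constant $B$, independent of $a$ and $E$, such that

$$m_B(a):=\mathbb E\min\{d,B\}^2\ge(1-\varepsilon)m(a).$$

We have $B\sum_\mu d_\mu(w)=\max_\lambda\sum_\mu(-y^\mu w\cdot U^\mu\lambda^\mu)$. Here $\lambda^\mu=t_\mu s_\mu$ with $0\le t_\mu\le B$ and $s_\mu\in S^\mu$, and $\lambda^\mu=0$ if $S^\mu$ is empty. Condition on all $y^\mu$, $S^\mu$ and $\Pi_EU^\mu$, and apply (A3). The comparison objective is $\sum_\mu h^\mu\cdot\lambda^\mu+|\lambda|\,g\cdot w_\perp$, where $(h^\mu,d^\mu)$ are independent copies of $(h,d)$.

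Choose maximizing points $s_\mu$ and set $t_\mu=\min\{d^\mu,B\}$. The objective is then at least $|t|^2-\sigma|g||t|$. Because $\dim E$ is bounded, a finite net and Chebyshev's inequality give $|t|^2/P=m_B(a)+o(1)$ in probability, uniformly in $a$. Also $\sigma^2\le\alpha m_B(a)/\vartheta$. The comparison value is therefore at least

$$N\big[\alpha(1-\varepsilon)m_0(1-\vartheta^{-1/2})-o(1)\big].$$

Thus, with high probability, $\sum_\mu d_\mu(w)\ge c_1N$ for all unit $w$, where $c_1>0$ does not depend on $\dim E$. Finally, $\sum_\mu d_\mu^2\le C_1N$, and $x\le B'\min\{1,x\}+x^2/B'$ for $x\ge0$ and $B'\ge1$. Taking $B'$ large proves (B1).

*Step 2: comparison of the models.* In either model, define

$$\mathcal F=\ln\int\exp\Big(-\beta\sum_\mu\min\{1,d_\mu(w)\}\Big)\,dw,$$

where $dw$ is the uniform probability measure on the sphere. For each fixed $\beta\ge1$, we construct $E$ of bounded dimension such that the two values of $\mathbb E\mathcal F$ differ by at most $N$.

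Approximate $\ln$ on $[e^{-\beta},1]$ within $1/(4\alpha)$ by a polynomial, of degree $k$ say. Fix $\iota>0$ and start from $E=\{0\}$. Whenever a subspace $E'$ of dimension at most $k$ has conditional mutual information

$$I\big(S(U);\Pi_{E+E'}U\,\big|\,\Pi_EU\big)>\iota,$$

replace $E$ by $E+E'$. The entropy of $S(U)$ is at most $|T_0|$, so the procedure stops with $\dim E\le k|T_0|/\iota$. By Pinsker's inequality, the true and reduced laws of $(S,\Pi_{E+E'}U)$ are then within $\sqrt\iota$ in total variation, for every $E'$ of dimension at most $k$.

Replace true samples by reduced samples one at a time. Sample $\mu$ contributes $\ln\langle e^{-\beta\min\{1,d_\mu\}}\rangle$ to $\mathcal F$. The brackets denote the Gibbs measure of the other samples, which is independent of sample $\mu$. After the polynomial approximation, each monomial is an average over at most $k$ vectors $w$. Taking $E'$ to be their span shows that its expectation changes by at most $\sqrt\iota$. For small $\iota$, each replacement therefore changes $\mathbb E\mathcal F$ by at most $1/\alpha$, as required.

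*Step 3: conclusion.* One sample changes $\mathcal F$ by at most $\beta$, so $\mathcal F$ has fluctuations $O(\sqrt N)$. By Steps 1 and 2, the true model has $\mathcal F\le-(\beta\varepsilon_0-2)N$ with high probability.

Suppose that a unit vector has no violations and that the operator norm bound holds. On the cap of radius $1/\beta$ around it, $\sum_\mu d_\mu\le N\sqrt{\alpha C_1}/\beta$. This cap has measure at least $(3\beta)^{-N}$. Hence $\mathcal F\ge-N(\sqrt{\alpha C_1}+\ln3\beta)$, which is a contradiction for large $\beta$. ∎

**Half-space gating.** For $K$ orthogonal hyperplanes, one context selects the cone $\mathcal C\cap\{s:\eta_i\cdot s\ge0,\ i\le K\}$, with independent Gaussian $\eta_i$. For a half-space, $V$ equals $n$ or $n-1$ with equal probability. By Appendix A, the selected cone has expected statistical dimension at least $\delta-K/2$.

The variable $\max_{s\in T}\min_i\eta_i\cdot s$ has no atom, since it increases strictly when all $\eta_i$ are shifted along $e_0$. So, almost surely, the selected cone is either trivial or the closure of its part with strict inequalities. Applying Lemma 4 to increasingly dense sets $T_0$ gives the bound in Sec. III B.

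## Appendix C: Bounds for all gates

### 1. Gaussian comparison

For $\Gamma=\rho$, the following lemma is a case of Neeman's theorem [11]. We adapt his argument so that it also covers negative correlations.

**Lemma 5.** *Let $s_1,\dots,s_m$ be unit vectors, and put $\rho_{ij}=s_i\cdot s_j$. Let $Y$ be a centered Gaussian vector with unit variances and covariances $\Gamma_{ij}\ge|\rho_{ij}|$. If $A$ is Borel and $\gamma(A)\ge Q(u)$, then*

$$\mathbb P(Us_i\in A\text{ for some }i)\ge\mathbb P(\max_iY_i>u).$$

*Proof.* Assume $0<\gamma(A)<1$. We may also assume that $\Gamma$ is nonsingular. Otherwise, replace the two matrices by $(1-\varepsilon)\rho+\varepsilon I$ and $(1-\varepsilon)\Gamma+\varepsilon I$, and let $\varepsilon\to0$. The left side converges by $L^1$ continuity under Gaussian noise, and the right side is lower semicontinuous.

Put $\Psi(a)=\mathbb P(Y_i\le a_i\text{ for all }i)$, and denote derivatives by subscripts. Then $\Psi_{ij}\ge0$ for $i\ne j$. The density $f$ of $Y$ satisfies $\sum_j\Gamma_{ij}\partial_jf(y)=-y_if(y)$. Integrating over the face $y_i=a_i$ of the orthant gives $\sum_j\Gamma_{ij}\Psi_{ij}=-a_i\Psi_i$.

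Define $J(p)=\Psi(a)$, where $p_i=1-Q(a_i)$. Then

$$\phi(a_i)\phi(a_j)J_{ij}=\Psi_{ij}\quad(i\ne j),\qquad \phi(a_i)^2J_{ii}=-\sum_{j\ne i}\Gamma_{ij}\Psi_{ij}.$$

After diagonal rescaling, the matrix $(\rho_{ij}J_{ij})$ is diagonally dominant with nonpositive diagonal. It is therefore negative semidefinite.

Realize $U$ as the value at time one of a matrix Brownian motion $U_t$. The martingales $p_i(t)=\mathbb P(Us_i\notin A\mid U_t)$ satisfy $d\langle p_i,p_j\rangle=\rho_{ij}\,b_i\cdot b_j\,dt$ for some adapted vectors $b_i$. By Itô's formula, $J(p(t))$ is a bounded supermartingale. The function $J$ extends continuously to $[0,1]^m$ and equals $\prod_ip_i$ at the corners. Letting $t\to1$ gives

$$\mathbb P(Us_i\notin A\text{ for all }i)\le J(p(0))\le\mathbb P(\max_iY_i\le u).\qquad∎$$

Fix $M\ge2$ and define $u\ge0$ by $Q(u)=1/M$, so that $u^2\le2\ell$. Let $Y$ be a continuous centered Gaussian process on $T$, independent of $\xi$, with unit variances and covariances at least $|s\cdot s'|$. We claim that

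$$\frac1{\alpha^*(M)}\ge\Lambda^Y:=\mathbb E\sup\{(\xi\cdot s)_+^2:s\in T,\ Y(s)>u\}. \tag{C1}$$

Every gate has a context $A$ with $\gamma(A)\ge1/M$. For finite $T_0\subset T$, apply Lemma 5 to $\{s\in T_0:\xi\cdot s\ge t\}$, integrate against $2t\,dt$, and average over $\xi$. This gives

$$\mathbb E\max_{s\in T_0,\ Us\in A}(\xi\cdot s)_+^2\ge\mathbb E\max_{s\in T_0,\ Y(s)>u}(\xi\cdot s)_+^2 .$$

The right side does not depend on $N$ or the gate. It tends to $\Lambda^Y$ as $T_0$ increases to a dense subset of $T$. Each $U^\mu s$ is a positive multiple of a point of $\mathcal M^\mu$, and lies in the same context as that point. Lemma 4 now proves (C1).

### 2. A half-space context

For $b\ge0$, put $\Lambda(b)=\mathbb E\sup\{(\xi\cdot s)_+^2:s\in T,\ \eta\cdot s\ge b\}$.

**Lemma 6.** *We have $\Lambda(b)\ge v_1Q(b)+\sum_{k\ge2}v_kF_{k-1}(b^2)$. In particular, $\Lambda(b)\ge\delta-b^2-1$.*

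*Proof.* Apply (A2) to $\mathcal D=\{s:\eta\cdot s\ge b|s|,\ \xi\cdot s\ge t|s|\}$ for $t>0$, and integrate against $2t\,dt$. This gives $\Lambda=\sum_kv_k\Lambda_k$, where $\Lambda_k$ is the same quantity for the whole unit sphere of $\mathbb R^k$. Directly, $\Lambda_1(b)=Q(b)$.

For $k\ge2$, let $\mathcal E$ be the image of the unit ball under $s\mapsto(\eta\cdot s,\xi\cdot s)$. Its law is invariant under planar rotations. It contains $(r,0)$, for $r>0$, exactly when the component of $\eta$ orthogonal to $\xi$ has length at least $r$. Hence

$$\mathbb P\big((b,t)\in\mathcal E\big)=\mathbb P(\chi^2_{k-1}\ge b^2+t^2).$$

If $(b,t)\in\mathcal E$ with $t>0$, normalizing a preimage gives a unit vector with $\eta\cdot s\ge b$ and $\xi\cdot s\ge t$. Integrating against $2t\,dt$ yields $\Lambda_k(b)\ge F_{k-1}(b^2)\ge k-1-b^2$. ∎

### 3. Proof of Eq. (3)

The case $M=1$ is the linear theory. For an acute shape and $M\ge2$, take $Y(s)=\eta\cdot s$ in (C1), and let $b\downarrow u$ in Lemma 6. It remains to show that

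$$F_1(2\ell)\le Q(u),\qquad F_k(2\ell)\le F_{k-1}(u^2)\quad(k\ge2).$$

Both follow from the fact that $Q(x)e^{x^2/2}$ decreases for $x\ge0$.

First, $e^{\tau/2}F_1(\tau)=2\int_0^\infty e^{\tau/2}Q(\sqrt{\tau+x})\,dx$ decreases from its value one at $\tau=0$. So $F_1(2\ell)\le1/M=Q(u)$.

For the second inequality, condition on a common summand $\chi^2_{k-2}=x$. It suffices to prove

$$\mathbb E(\chi_2^2+x-2\ell)_+\le\mathbb E(\chi_1^2+x-u^2)_+\qquad(x\ge0).$$

If $x=u^2-b^2$ with $0\le b\le u$, the left side is $2Q(u)e^{x/2}\le2Q(b)$. The right side is $2[b\phi(b)+(1-b^2)Q(b)]$, which is at least $2Q(b)$ because $\phi(b)\ge bQ(b)$. For $x\ge u^2$, the right side has slope one in $x$, and the left side has slope at most one. This proves Eq. (3).

### 4. Arbitrary convex shapes

Let $W$ be a symmetric Gaussian matrix with independent entries on and above the diagonal, of variances two and one respectively. With an independent standard normal $\zeta$, put

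$$Y(s)=\frac{\zeta}{\sqrt2}+\frac12\,s^\top Ws .$$

Its covariance is $(1+(s\cdot s')^2)/2\ge|s\cdot s'|$, so (C1) applies to every shape. The next lemma shows that, on a convex cone, little is lost by using this process. The corresponding leading-order statement for the orthant is known from nonnegative principal component analysis [16].

**Lemma 7.** *There is an absolute constant $c_0$ such that every nonzero closed convex cone $\mathcal D$ containing no line satisfies*

$$\mathbb E\max_{s\in\mathcal D,\ |s|=1}Y(s)\ge\omega-c_0,\qquad\text{where }\omega=\mathbb E|\Pi_{\mathcal D}\eta| .$$

*Proof.* By approximation from inside, assume that $\mathcal D$ is polyhedral. Let $s$ be a unit vector of $\mathcal D$ maximizing $s^\top Ws$, with value $\lambda$. It lies in the relative interior of a face with span $E$, of dimension $k\ge1$.

Local maxima of a Rayleigh quotient on a subspace are global. So $s$ is a top eigenvector of the compression $W_E$ of $W$ to $E$. First-order optimality also puts $\Pi_{E^\perp}Ws$ in the normal cone of the face.

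For a fixed face, the top eigendirection of $W_E$ is uniform and independent of the top eigenvalue $\lambda_k$. It meets the face with probability twice the internal angle. Given $W_E$, the vector $\Pi_{E^\perp}Ws$ is standard Gaussian, so it lies in the normal cone with probability equal to the external angle. Summing over faces gives

$$\mathbb P(\lambda<x)\le2\sum_{k\ge1}v_k(\mathcal D)\,\mathbb P(\lambda_k<x).$$

Since $k^{1/6}(\lambda_k-2\sqrt k)$ converges in law [17], there is an absolute $c_2$ with $\mathbb P(\lambda_k<2\sqrt k-c_2)\le0.05$ for all $k$. The variable $\chi_{V_{\mathcal D}}$ has mean $\omega$ and variance at most one, and $\mathbb E(\chi_k-\sqrt k)^2\le2$. After increasing $c_2$, we therefore also have $\mathbb P(\sqrt{V_{\mathcal D}}<\omega-c_2)\le0.05$.

It follows that $\lambda\ge2\omega-3c_2$ with probability at least $0.8$. Hence $\max Y\ge\omega-3c_2/2$ with probability at least $0.4$. Since $\max Y$ has variance at most one, the lemma holds with $c_0=3c_2/2+2$. ∎

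We can now prove the lower bound on $1/\alpha^*$ in Eq. (1). Given $\xi$ and $0<t<Z$, define

$$\mathcal C_t=\{s\in\mathcal C:\xi\cdot s\ge t|s|\},\qquad\omega_t=\mathbb E_\eta|\Pi_{\mathcal C_t}\eta| .$$

The cone $\mathcal C_t$ is convex. For $a\ge0$, put

$$X(a)=\mathbb E\int_0^Z2t\,\mathbf 1\{\omega_t\le a\}\,dt .$$

Set $x=\sqrt{2\ln\ell}$. If $\omega_t\le a$, then with probability at least $1-1/\ell$ no unit vector of $\mathcal C_t$ has $\eta\cdot s\ge a+x$. Since $\delta=\mathbb E\int_0^Z2t\,dt$, Lemma 6 gives

$$(1-1/\ell)\,X(a)\le\delta-\Lambda(a+x)\le(a+x)^2+1 .$$

By Lemma 7 and concentration, the probability that $Y\le u$ on all unit vectors of $\mathcal C_t$ is at most

$$e^{-(\omega_t-c_0-u)_+^2/2}=\mathbb P(\omega_t\le u+c_0+\chi_2\mid\xi).$$

Integrating over $t$ and using $u^2\le2\ell$, we obtain

$$\delta-\Lambda^Y\le\mathbb EX(u+c_0+\chi_2)\le\frac{1+\mathbb E(u+c_0+x+\chi_2)^2}{1-1/\ell}\le2\ell+c\sqrt{\ell\ln\ell}.$$

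Together with (C1) and $1/\alpha^*\ge0$, this is the required bound.

## Appendix D: Capacity of prototype gating

Take the prototypes to be the first $M$ coordinate vectors. If $\eta_1,\dots,\eta_M$ are the first $M$ rows of $U$, the first context selects a subset of $\mathcal C\cap\mathcal D$, where

$$\mathcal D=\{s:\eta_1\cdot s\ge\eta_j\cdot s\text{ for all }j\}.$$

Condition on these rows for every manifold, and on the labels. We seek $w_1$ supported on the other $N-M$ coordinates. Apply the feasibility criterion to

$$\mathcal K=\prod_\mu y^\mu\big(\varepsilon e_0+(\mathcal C\cap\mathcal D^\mu)^*\big),$$

where the star denotes the dual cone. At $\varepsilon=0$, the expected squared distance to $\mathcal K$ is $\sum_\mu\delta(\mathcal C\cap\mathcal D^\mu)$. A small $\varepsilon>0$ changes the distance by at most $\varepsilon\sqrt P$ and makes the classification strict. The law of large numbers, a union bound over contexts, and (A1) give

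$$\frac1{\alpha_{\rm p}(M)}\le\sum_kv_k\Delta_k,\qquad\Delta_k=\mathbb E\,\delta(L_k\cap\mathcal D). \tag{D1}$$

Put $r^2=2\ell-6\ln\ell$ and $k_0=\lceil4\ell\rceil$. We show that $\Delta_k\le F_k(r^2-1)$ for all $k\ge1$, once $M$ exceeds an absolute constant. This implies Eq. (2).

**The case $k\le k_0$.** We work in $\mathbb R^k$ and use the fact that a Gaussian polytope contains a large ball (see Ref. [18]). Specifically,

$$\max_{j\ge2}\eta_j\cdot s\ge r|s|\quad\text{for all }s\in\mathbb R^k \tag{D2}$$

fails with probability at most $M^{-2}$.

To verify this, take an $M^{-2}$-net of the sphere with at most $e^{9\ell^2}$ points. Except with probability $e^{-M}$, all $|\eta_j|$ are at most $M$. A failure of (D2) then yields a net point at which all $M-1$ scores are at most $r+1/M$. For each net point, this has probability at most $\exp[-(M-1)Q(r+1/M)]\le\exp(-c_3\ell^{5/2})$, with an absolute $c_3>0$. A union bound proves the claim.

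Under (D2), the cone $L_k\cap\mathcal D$ lies in $\{s:\eta_1\cdot s\ge r|s|\}$. This set is trivial if $|\eta_1|<r$. Otherwise, it is a circular cone of half-angle $\theta$, where $\cos\theta=r/|\eta_1|$.

The statistical dimension of a cone is the mean squared distance from a Gaussian vector to its polar cone. Split the vector into axial and transverse parts $(\zeta,z)$. The point $(-|z|\sin\theta\cos\theta,\ z\cos^2\theta)$ lies in the polar of the circular cone. Its mean squared distance from $(\zeta,z)$ is $k\sin^2\theta+\cos^2\theta$.

On the other hand, Gaussian integration by parts for the vector field $\eta_1(1-r^2/|\eta_1|^2)_+$ gives

$$F_k(r^2)=\mathbb E\big[(k\sin^2\theta+2\cos^2\theta)\,\mathbf 1\{|\eta_1|>r\}\big].$$

Therefore

$$\Delta_k\le F_k(r^2)+1/M\le F_k(r^2-1).$$

The last step uses $\mathbb P(\chi_k^2>r^2)\ge2Q(r)\ge1/M$.

**The case $k>k_0$.** By Appendix A, $\Delta_k=\mathbb E(V_{\mathcal D}+k-n)_+$, so $\Delta_k\le\Delta_{k_0}+k-k_0$. Moreover, $F_{k_0}(r^2)=k_0-r^2+o(1)$ as $M\to\infty$, because $\mathbb P(\chi^2_{k_0}\le2\ell)$ is exponentially small in $\ell$. Hence

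$$\Delta_k\le k-r^2+1\le F_k(r^2-1).$$

This completes the proof of Theorem 2.

**Completion of Theorem 1.** We have $F(\tau)=\delta-\tau+\mathbb E(\tau-Z^2)_+$. The function $z\mapsto(\tau-z^2)_+$ is $2\sqrt\tau$-Lipschitz, and $\mathbb E|Z-\sqrt\delta|\le\sqrt2$. Thus

$$F(\tau)\le(\delta-\tau)_++2\sqrt{2\tau}.$$

Equation (2) now gives $1/\alpha^*\le1/\alpha_{\rm p}\le(\delta-2\ell)_++O(\sqrt\ell)$. Appendix C supplies the matching lower bound. ∎

## Appendix E: Fitted prototypes

Divide the manifolds by index into $M$ groups of sizes $P/M+O(1)$. Put $\varrho=\sqrt{1+R^2}$ and $b=\varrho(\sqrt\delta+\sqrt{2\ell})$. For each $c$, we seek $r_c$ with $r_c\cdot x\ge b+\varepsilon$ on the manifolds of group $c$, and $r_c\cdot x\le b$ on all others. These are convex constraints on the vectors $(U^\mu)^\top r_c$.

We have $\max_{s\in\mathcal S}\xi\cdot(1,s)\le\varrho Z$, and either constraint can be met by moving $\xi$ along $e_0$. For a manifold in group $c$, the mean squared distance to the constraint set is thus at most $(b+\varepsilon+\varrho\sqrt\delta)^2$. For any other manifold, concentration bounds it by

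$$\varrho^2\,\mathbb E\big(Z-\sqrt\delta-\sqrt{2\ell}\big)_+^2\le2\varrho^2/M .$$

Under the hypothesis of Proposition 3, the feasibility criterion therefore provides all the $r_c$ when $\varepsilon$ is small. The largest score then sends each whole manifold to the context of its group.

The inequalities between scores are strict, so we may perturb the prototypes to make them affinely independent. Subtracting their circumcenter gives them equal norms without changing the gate. The labels have not been used. Finally, each group is linearly separable with high probability, since $\alpha/M<1/\delta$. ∎
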